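# Hardness of deterministic sparsification for generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a large class of losses $f$, random sampling approximates a sum $F(x)=\sum_{i\le m} f(\langle a_i,x\rangle)$ on $\mathbb R^n$ by $\tilde O(n/\varepsilon^2)$ reweighted terms. For least squares there is also a deterministic polynomial-time construction. Assuming that random XOR systems have no short refutations, we show that polynomials are the only continuous losses for which sparsifiers of size $O_\varepsilon(n^C)$, with $C$ fixed, can be built deterministically in polynomial time. The lower bound also applies to Las Vegas algorithms, and to arbitrary data structures in place of sparsifiers.

A sharp form of the assumption gives quantitative bounds. For the $\ell_1$ and Huber losses, accuracy $\varepsilon$ requires size $n^{\Omega(1/\varepsilon)}$, and near-linear size is impossible at every constant distortion. For the Tukey loss, polynomial size is impossible at every constant distortion. For $\ell_1$ we also prove, unconditionally, that certified sparsification is equivalent to refuting linear equations with random signs.

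## 1 Introduction

The objective of a generalized linear model (GLM) has the form

$$F(x)=\sum_{i=1}^m f(\langle a_i,x\rangle),\qquad x\in\mathbb R^n,$$

where $a_1,\dots,a_m\in\mathbb Q^n$ and $f:\mathbb R\to\mathbb R_+$ is a loss function. A *sparsifier* of size $s$ and distortion $D$ is a vector $w\in\mathbb R_+^m$ with at most $s$ nonzero entries such that

$$F(x)\le \sum_{i=1}^m w_i f(\langle a_i,x\rangle)\le D\,F(x)\qquad\text{for all }x\in\mathbb R^n.$$

For $f(z)=|z|^p$ with $1\le p\le2$, sparsifiers of distortion $1+\varepsilon$ and size $\tilde O(n/\varepsilon^2)$ exist [BLM89, Tal90] and can be sampled efficiently [CP15]. Jambulapati, Lee, Liu and Sidford [JLLS24] extended this to many non-homogeneous losses, including the Huber loss and the $\gamma_p$ losses. For the Tukey loss on bounded inputs they obtained size $n^{1+o(1)}\varepsilon^{-2}\operatorname{polylog}m$. Reis and Rothvoss [RR26] have since shown that $O(n/\varepsilon^2)$ terms suffice for $\ell_1$.

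The sampling algorithms can fail without noticing. For least squares this is avoidable, since Batson, Spielman and Srivastava [BSS12] find $O(n/\varepsilon^2)$ terms deterministically. Their method extends to $|z|^p$ for even integers $p$ [Sch11]. For other $p$, deterministic summaries are known with distortion polynomial in $n$ [CDW18]. Can the theory of GLM sparsification be made deterministic, even if we settle for polynomial size?

We give a conditional negative answer for every continuous loss that is not a polynomial. This does not follow from the hardness of checking a proposed sparsifier. Checking a cut sparsifier of a graph is also hard, and [BSS12] constructs one anyway.

### 1.1 Hypotheses and results for sparsification

The lower bounds allow more general outputs and more general algorithms.

A *sketch* of size $s$ and distortion $D$ is a string $\omega$ of at most $s$ bits such that $F(x)\le Q(\omega,x)\le DF(x)$ for all $x$. The decoder $Q$ is any function fixed in advance. It may depend on $n,m,D$ and need not be computable. A *summary* is a sparsifier or a sketch.

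A *zero-error algorithm* is a nondeterministic polynomial-time algorithm that has at least one output on every input, and all of whose outputs are correct. Deterministic and Las Vegas algorithms are special cases. So is any construction, however slow, whose output comes with an efficiently checkable certificate.

Our hypotheses concern random signs. A *system* is a list $\Psi=(\psi_1,\dots,\psi_N)$ of functions of modulus at most $1$ on a finite set $X$. For $y\in\{\pm1\}^N$, let

$$\operatorname{bias}(\Psi,y)=\max_{x\in X}\frac1N\sum_{i=1}^N y_i\psi_i(x).$$

For complex-valued systems we take the modulus of the sum. We use two classes, indexed by the number $v$ of variables.

- A *$k$-XOR system* has $X=\{\pm1\}^v$ and $\psi_i(x)=\prod_{j\in S_i}x_j$ with $|S_i|\le k$.
- A *modular system* has $X=\mathbb Z_q^v$ for some $2\le q\le v$, and $\psi_i(x)=\exp(2\pi\mathrm i\langle b_i,x\rangle/q)$ with $b_i\in\mathbb Z_q^v$.

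A *$\gamma$-refuter* for a class of systems is a nondeterministic polynomial-time algorithm with two properties for large $v$. It accepts $(\Psi,y)$ only if $\operatorname{bias}(\Psi,y)\le\gamma$. For every $\Psi$, it accepts a $1-o(1)$ fraction of all $y$, uniformly in $\Psi$.

The following hypotheses are in increasing order of strength. They are discussed in Section 1.3.

**(H1)** For every integer $c$, modular systems with $N=v^c$ have no $(1/v)$-refuter.

**(H2)** For every $c>0$, there are $k$ and $\gamma>0$ such that $k$-XOR systems with $N=\lceil v^c\rceil$ have no $\gamma$-refuter.

**(H3)** For all $k\ge3$, $0<c<k/2$ and $\gamma<1$, $k$-XOR systems with $N=\lceil v^c\rceil$ have no $\gamma$-refuter.

The first theorem is unconditional. In it, $\varepsilon\in(0,1/2]$ is part of the input, running times may be polynomial in $1/\varepsilon$, and $B$ is the bit length of the entries of the $a_i$.

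**Theorem 1.1.** *The following are equivalent.*

*(a) For the $\ell_1$ loss, a zero-error algorithm finds sparsifiers of distortion $1+\varepsilon$ and size $(n/\varepsilon)^{O(1)}$.*

*(b) For the $\ell_1$ loss or the Huber loss, and some $\delta>0$, a zero-error algorithm finds summaries of distortion $1+\varepsilon$ and size $m^{1-\delta}(nB/\varepsilon)^{O(1)}$.*

*(c) Hypothesis (H1) is false.*

The second theorem classifies the continuous losses. It allows the size and running time to depend arbitrarily on $\varepsilon$.

**Theorem 1.2.** *Let $f:\mathbb R\to\mathbb R_+$ be continuous.*

*(a) If $f$ is a polynomial of degree $d$, a sparsifier of distortion $1$ and size $\binom{n+d}{d}$ can be found in deterministic polynomial time.*

*(b) Suppose that $f$ is not a polynomial and that (H2) holds. For all $C>0$ and $\delta\in(0,1]$, there is an $\varepsilon>0$ such that no zero-error algorithm finds summaries of distortion $1+\varepsilon$ and size $O(m^{1-\delta}n^C)$.*

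For quantitative bounds, say that $f$ has *tail exponent* $p\ge0$ if $f(0)=0$ and $f(z)/|z|^p$ has a finite positive limit as $|z|\to\infty$. The $\ell_p$ and $\gamma_p$ losses have tail exponent $p$. The Huber loss, which is $z^2/2$ on $[-1,1]$ and $|z|-1/2$ elsewhere, has tail exponent $1$. The Tukey loss $\min\{z^2,1\}$ has tail exponent $0$.

**Theorem 1.3.** *Assume (H3), and let $f$ have tail exponent $p\notin\{2,4,6,\dots\}$. Suppose that a zero-error algorithm finds summaries of constant distortion $D=1+\varepsilon$ and size $O(n^C)$. Then:*

*(a) $p\ge1$. For $p<1$, no such algorithm exists for any $C$ and $D$.*

*(b) $C\gtrsim_p\varepsilon^{-2/(1+p)}$ when $\varepsilon$ is small enough in terms of $p$. If $p=1$ and $\varepsilon<1/2$, then $C\ge\lceil 1/(2\varepsilon)\rceil$.*

*(c) If $p<2$, then $C-1\gtrsim_p 1/\log(2D)$.*

For example, a deterministic $\ell_1$ sparsifier with one percent error needs size $n^{50-o(1)}$, although one of size $O(n)$ exists. All the hard instances have $m\le\operatorname{poly}(n)$, so additional factors of $\operatorname{polylog}m$ in the size do not help. When $p\ge1$ is not an even integer, we do not know whether some exponent $C(\varepsilon)$ is achievable.

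### 1.2 Sparsifying other sums

The argument uses little about GLMs. It applies to other sums that are known to have small randomized sparsifiers, such as hypergraph cut functions [CKN20] and Hamming weights of linear codes [KPS25]. It also applies to two problems with known deterministic algorithms: $\varepsilon$-approximations for halfspaces in fixed dimension [CM96], and clustering coresets with exponential dependence on $1/\varepsilon$ [CSS23].

**Theorem 1.4.** *Assume (H3). The following hold for zero-error algorithms.*

*(a) Let $k\ge4$ be even. Cut sparsifiers of size $O(n^C)$ for $n$-vertex hypergraphs of rank $k$, with a fixed distortion below $1+1/(2^{k-1}-2)$, require $C\ge k/2$.*

*(b) Binary linear codes of dimension $n$ cannot be sparsified to size $\operatorname{poly}(n)$ with any constant distortion.*

*(c) For small fixed $\varepsilon$, an $\varepsilon$-approximation of size $O(n^C)$ for halfspaces in $\mathbb R^n$ requires $C\gtrsim\varepsilon^{-2}$.*

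*(d) Coresets of size $(n/\varepsilon)^{O(1)}$ for $2$-means in $\mathbb R^n$ cannot be found in time polynomial in the input length and $1/\varepsilon$. Here (H2) suffices.*

### 1.3 Discussion of the hypotheses

Some assumption is needed. If $\mathrm P=\mathrm{NP}$, one can search for an $\ell_1$ sparsifier in polynomial time. Our hypotheses are instances of Rudich's demi-bit assumption [Rud97], which asks for pseudorandomness against nondeterministic tests. They are stronger than the corresponding assumptions about ordinary algorithms.

**The weakest hypothesis (H1).** By Theorem 1.1, this is exactly what is needed to rule out zero-error $\ell_1$ sparsification. If it fails, then taking $q=2$ gives short certificates that a random word is far from any given binary linear code of length $v^c$ and dimension $v$. This would be a nondeterministic attack on learning parity with noise. Assumptions of this kind appear in [CL24, RWZ26].

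**Bounded width (H2).** This follows from a nondeterministic form of Feige's hypothesis [Fei02], namely that for every $c$ there is a $k$ for which no polynomial-time verifier has certificates of unsatisfiability for almost all $k$-CNF formulas with $\lceil v^c\rceil$ clauses.

The implication is Feige's XOR principle. The indicator that a clause is violated is $2^{-k}$ times the sum of $1$ and $2^k-1$ signed parities. Each of these parities has independent uniform signs across clauses. Applying a $2^{-k}$-refuter to each of them, with signs negated, proves that every assignment violates some clause.

**The sharp threshold (H3).** Efficient refuters exist with $\tilde O(v^{k/2})$ equations [GKM22]. For $c<k/2$, random systems require sum-of-squares proofs of degree $v^{\Omega(1)}$ [KMOW17]. Nondeterminism does help somewhat below this threshold [FKO06, GKM22]. However, those certificates show only that a vanishing fraction of the equations is violated, whereas (H3) concerns a constant fraction.

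**Comparison to earlier work.** The size lower bounds of Li, Wang and Woodruff [LWW21] are information-theoretic, so they cannot separate deterministic from randomized constructions. Explicit embeddings such as Indyk's [Ind07] treat one particular norm. Chhaya, Dasgupta, Feldman and Shit [CDFS26] announce small deterministic coresets for all $p\ge1$. We have not verified that construction. By Theorem 1.1, a polynomial-time construction of that size for $p=1$ would disprove (H1).

### 1.4 Collisions as certificates

Consider $\ell_1$ and $4$-XOR. Replace an equation $x_ax_bx_cx_d=\sigma$ by the eight terms

$$|u_1x_a+u_2x_b+u_3x_c+u_4x_d|,\qquad u\in\{\pm1\}^4,\quad u_1u_2u_3u_4=\sigma.$$

At a Boolean point, these add up to $8$ if the equation holds and to $16$ otherwise. Let $F_y$ be the resulting sum for $N$ equations with right-hand sides $y$.

Suppose that a deterministic algorithm compresses $F_y$ to $o(N)$ bits. Then many sign vectors have the same summary as a typical $y$. By an entropy bound, some list $y^1,\dots,y^N$ of them has average close to zero.

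This list is a certificate that $y$ is unsatisfiable. The verifier checks the average, and runs the algorithm to check that all the summaries agree. At every Boolean point, the average of the $F_{y^j}$ is about $12N$. Since $F_y\ge F_{y^j}/D$ for each $j$, the function $F_y$ cannot take the value $8N$ when $D<3/2$.

The verifier never decodes a summary. It relies only on the algorithm being correct on every input, including the rare ones that a dishonest prover might choose. Random sampling lacks this property.

The idea of turning an always-correct construction into a nondeterministic refutation comes from work on the range avoidance problem by Ilango, Li and Williams [ILW23], Chen and Li [CL24], and Ren, Wang and Zhong [RWZ26]. The entropy bound is standard, and plays a similar role in Drucker's limits on instance compression [Dru15]. Encoding XOR equations by low-degree monomials follows Daniely [Dan16]. Fourier coefficients of $|z_1+\dots+z_k|^p$ were used for sketching bounds in [LWW21].

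### 1.5 Preliminaries

We write $a\lesssim_p b$ if $a\le C_pb$ for a constant depending only on $p$. We use the convention $|z|^0=\mathbf 1[z\ne0]$, and write $\chi(z)=z_1\cdots z_k$ for $z\in\{\pm1\}^k$.

In a $k$-XOR system, we append to $x$ another $k$ coordinates fixed to $1$, and use them to enlarge every $S_i$ to exactly $k$ elements. Then $\psi_i(x)=\chi(x_{S_i})$. All systems have $N\le\operatorname{poly}(v)$, and all numerical parameters given to algorithms are rational.

## 2 From sparsification to refutation

Fix a class of real-valued systems.

**Definition 2.1.** A *tame family* assigns to $(\Psi,y)$, in polynomial time, a sum $F_y$ of $m$ nonnegative terms. It also assigns to each $x\in X$ a test point $\varphi(x)$. We require the following.

- The dimension, the number $m$ and the test points do not depend on $y$.
- All terms come from a list of $\operatorname{poly}(v)$ candidates that is computed from $\Psi$.
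- At a test point, every term is $0$ or lies in $[1/P,P]$, where $P=\operatorname{poly}(v)$.

The family is an *encoding with contrast $\eta$* if

$$F_y(\varphi(x))=\alpha(x)-\beta\sum_{i=1}^Ny_i\psi_i(x),\tag{2.1}$$

where $\beta>0$ and $\alpha(x)\le\beta N/\eta$ do not depend on $y$.

**Definition 2.2.** A *fingerprint* of length $\ell$ and distortion $D\ge1$ is a nondeterministic polynomial-time algorithm whose outputs are $\ell$-bit strings. Every $(\Psi,y)$ must have an output. Whenever $(\Psi,y)$ and $(\Psi,y')$ have a common output, we must have $F_{y'}\le DF_y$ at all test points.

All our lower bounds come from the next two statements.

**Theorem 2.3.** *Suppose that an encoding with contrast $\eta$ has a fingerprint of length $\ell$ and distortion $D$. If $\ell=o(\tau^2N)$, then the class has a $\gamma$-refuter for*

$$\gamma=\frac{1-1/D}{\eta}+\tau.$$

**Lemma 2.4.** *Suppose that a zero-error algorithm finds summaries of size $s$ and distortion $D=O(1)$ for a tame family. Then for every $\xi\ge1/\operatorname{poly}(v)$, the family has a fingerprint of length $O(s\log v)$ and distortion $D+\xi$. The summaries need only be accurate at the test points.*

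### 2.1 Balanced collisions

**Lemma 2.5.** *Let $\Phi:\{\pm1\}^N\to\{0,1\}^\ell$ be any map, with $\ell\ge1$. For all but a $3\tau^{-1}\sqrt{\ell/N}$ fraction of the vectors $y$, there are $y^1,\dots,y^N$ such that $\Phi(y^j)=\Phi(y)$ for every $j$ and*

$$\Big\|\frac1N\sum_{j=1}^Ny^j\Big\|_1\le\tau N.\tag{2.2}$$

*Proof.* Let $Y$ be uniform, and set $\mu_i=\mathbb E[Y_i\mid\Phi(Y)]$. A sign with mean $\mu$ has entropy at most $1-\mu^2/(2\ln2)$ bits. Hence

$$N-\ell\le H(Y\mid\Phi(Y))\le\sum_iH(Y_i\mid\Phi(Y))\le N-\frac1{2\ln2}\sum_i\mathbb E\mu_i^2 .$$

By Cauchy–Schwarz, $\mathbb E\|\mu\|_1\le\sqrt{2\ell N}$.

Given $Y$, draw $Y^1,\dots,Y^N$ independently and uniformly from the fiber of $\Phi$ containing $Y$, and let $\bar Y$ be their average. Conditionally on $Y$, the coordinate $\bar Y_i$ has mean $\mu_i$ and variance at most $1/N$. Thus

$$\mathbb E\|\bar Y\|_1\le\sqrt{2\ell N}+\sqrt N\le3\sqrt{\ell N}.$$

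Markov's inequality finishes the proof. ∎

*Proof of Theorem 2.3.* On input $(\Psi,y)$, the refuter guesses $y^1,\dots,y^N$. It also guesses one run of the fingerprint for each of $y,y^1,\dots,y^N$. It accepts if these runs have the same output and (2.2) holds.

For completeness, fix $\Psi$ and let $\Phi(y)$ be the lexicographically first output on $(\Psi,y)$. By Lemma 2.5, a $1-o(1)$ fraction of all $y$ is accepted.

For soundness, suppose that $y$ is accepted, and let $\bar y$ be the average of the $y^j$. For every $x\in X$, (2.1) and (2.2) give

$$D\,F_y(\varphi(x))\ge\frac1N\sum_jF_{y^j}(\varphi(x))=\alpha(x)-\beta\sum_i\bar y_i\psi_i(x)\ge\alpha(x)-\beta\tau N .$$

Substituting (2.1) on the left and rearranging,

$$\frac1N\sum_iy_i\psi_i(x)\le\Big(1-\frac1D\Big)\frac{\alpha(x)}{\beta N}+\frac\tau D\le\gamma.\qquad∎$$

### 2.2 Rounding the weights

*Proof of Lemma 2.4.* A sketch, padded to a fixed length, is already a fingerprint, because $F_{y'}\le Q(\omega,\cdot)\le DF_y$.

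Given a sparsifier, cap its weights at $DmP^2$. Since $F_y\le mP$ at the test points, a term with a larger weight vanishes at all of them. Capping therefore changes none of these values. Next round each weight up to a multiple of $\xi$. This increases the weighted sum by at most $\xi F_y$.

Output the retained terms, named by their positions in the candidate list, together with their rounded weights. This takes $O(s\log v)$ bits. Given $\Psi$, the output determines a function that lies between $F_y$ and $(D+\xi)F_y$ at the test points. ∎

## 3 Encoding parities by losses

Let $L:\{\pm1\}^k\to\mathbb Q$ be a fixed multilinear polynomial, and put

$$G_\pm=\sum_{z:\ \chi(z)=\pm1}f(L(z)),\qquad \eta(f,L)=\frac{|G_+-G_-|}{G_++G_-}.$$

**Lemma 3.1.** *If $L$ has degree $t$ and $G_+\ne G_-$, then $k$-XOR systems have an encoding with contrast $\eta(f,L)$ by GLMs with loss $f$. It has $n=O(v^t)$ and $m=2^{k-1}N$.*

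*Proof.* Replacing $z_1$ by $-z_1$ if necessary, assume $G_+<G_-$. Let $\varphi(x)$ list the multilinear monomials of degree at most $t$ in $x$. For each $i$, and each $u\in\{\pm1\}^k$ with $\chi(u)=y_i$, include the row $a$ defined by

$$\langle a,\varphi(x)\rangle=L(u\circ x_{S_i}),$$

where $\circ$ is the coordinatewise product.

As $u$ varies, $u\circ x_{S_i}$ runs over all points of parity $y_i\psi_i(x)$. So the rows for equation $i$ contribute

$$\frac{G_++G_-}2-\frac{G_--G_+}2\,y_i\psi_i(x).$$

This gives (2.1). There are $2^kN$ candidate rows, and their losses at the test points lie in a fixed finite set. The family is therefore tame. ∎

**Corollary 3.2.** *Assume (H3). Suppose that $k\ge3$, that $L$ has degree $t$, and that $1-1/D<\eta(f,L)$. If a zero-error algorithm finds summaries of distortion $D$ and size $O(n^C)$ for the loss $f$, then $C\ge k/(2t)$.*

*Proof.* Otherwise choose $c$ with $tC<c<k/2$, and let $N=\lceil v^c\rceil$. Lemmas 3.1 and 2.4 give a fingerprint of length $O(v^{tC}\log v)=o(N)$. For sufficiently small constants $\xi$ and $\tau$, Theorem 2.3 gives a $\gamma$-refuter with $\gamma<1$. ∎

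### 3.1 Continuous losses

*Proof of Theorem 1.2.* (a) Let $M_i$ be the vector of all monomials of degree at most $d$ in the entries of $a_i$. By Carathéodory's theorem for cones, $\sum_iM_i=\sum_iw_iM_i$ for some $w\ge0$ with at most $\binom{n+d}d$ nonzero entries. Such a $w$ is a basic feasible solution of a linear program. For every $x$, the value $f(\langle a_i,x\rangle)$ is a linear function of $M_i$. Hence $w$ preserves $F$ exactly.

(b) Choose $c>C/\delta$, and let $k$ and $\gamma$ be given by (H2).

We first find rational $z_0$ and $h$ such that

$$\sum_{j=0}^k(-1)^j\binom kjf(z_0+jh)\ne0.\tag{3.1}$$

If there were none, then by continuity the sum would vanish for all real $z_0,h$. The same would hold for every mollification of $f$. Dividing by $h^k$ and letting $h\to0$ shows that each mollification would be a polynomial of degree less than $k$. So would their pointwise limit $f$, contrary to assumption.

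Take $L(z)=z_0+h\sum_j(1-z_j)/2$. The left side of (3.1) is $G_+-G_-$, so $\eta=\eta(f,L)>0$. Choose $0<\varepsilon\le\gamma\eta/4$, and suppose that the algorithm exists.

With $N=\lceil v^c\rceil$ and $\xi=\varepsilon$, Lemmas 3.1 and 2.4 give a fingerprint of distortion $1+2\varepsilon$ and length

$$O(N^{1-\delta}v^C\log v)=o(N).$$

Theorem 2.3 with $\tau=\gamma/2$ now gives a $\gamma$-refuter, contradicting (H2). ∎

**Small failure probabilities.** Suppose that (H2) also holds against refuters with polynomial advice. Then the case $\delta=1$ extends to Monte Carlo algorithms that fail with probability at most $2^{-n^{C+1}}$. Indeed, take $c=C+1/2$. There are only $2^{O(N\log v)}$ pairs $(\Psi,y)$, so one choice of random bits is correct on all of them. The refuter takes that choice as advice.

### 3.2 The $\ell_p$, Huber and Tukey losses

Suppose that $f$ has tail exponent $p$ and that $L$ is integer-valued and nonzero. Then

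$$\lim_{\lambda\to\infty}\eta(f,\lambda L)=\eta(|\cdot|^p,L).\tag{3.2}$$

It therefore suffices to estimate the contrast for powers. Let $\eta_{p,k}=\eta(|\cdot|^p,z_1+\dots+z_k)$.

**Lemma 3.3.** *Let $p\ge0$ with $p\notin\{2,4,\dots\}$, and let $k>p$ be even. Then $\eta_{p,k}\gtrsim_pk^{-(1+p)/2}$. Moreover, $\eta_{1,k}=1/(k-1)$.*

*Proof.* Write $L=z_1+\dots+z_k$ for uniform $z$, so that

$$\eta_{p,k}=\frac{|\mathbb E[\chi|L|^p]|}{\mathbb E|L|^p}.$$

The denominator is $O_p(k^{p/2})$ by Khintchine's inequality. If $p=0$, the numerator is $\Pr[L=0]\gtrsim k^{-1/2}$.

For $p>0$, let $d$ be the largest even integer below $p$. Let $R(\theta)$ be $\cos\theta$ minus its Taylor polynomial of degree $d$. This remainder has constant sign. Since $d<p<d+2$, the integral $I_p=\int_0^\infty R(\theta)\theta^{-1-p}\,d\theta$ is finite and nonzero. A change of variables gives

$$I_p|L|^p=\int_0^\infty R(\theta L)\,\theta^{-1-p}\,d\theta .$$

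The function $\chi$ is orthogonal to polynomials of degree less than $k$, and $\mathbb E[\chi e^{\mathrm i\theta L}]=(\mathrm i\sin\theta)^k$. Hence

$$|\mathbb E[\chi|L|^p]|=\frac1{|I_p|}\int_0^\infty\frac{\sin^k\theta}{\theta^{1+p}}\,d\theta\gtrsim_pk^{-1/2},$$

where the last step keeps only the range $|\theta-\pi/2|\le k^{-1/2}$.

For $p=1$, the second difference of $j\mapsto|k-2j|$ is $4$ at $k/2$ and zero elsewhere. So $|G_+-G_-|=4\binom{k-2}{k/2-1}$. On the other hand,

$$G_++G_-=k\binom k{k/2}=4(k-1)\binom{k-2}{k/2-1}.\qquad∎$$

For large distortion we need contrast close to $1$, with degree still below $k/2$. The next polynomial is concentrated at one point of even parity and spread over the points of odd parity.

**Lemma 3.4.** *Let $0\le p<2$, let $h\ge2$ be even, and set $k=2h+1$. For*

$$L(z)=\sum_{T\subseteq[k],\ |T|\le h}\ \prod_{j\in T}z_j$$

*and $f=|\cdot|^p$, we have $G_-/G_+\ge2^{(2-p)h}/(h+1)^3$.*

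*Proof.* If $\chi(z)=1$, the monomials of $T$ and of its complement agree, so $L(z)=\frac12\prod_j(1+z_j)$. This is $4^h$ at the all-ones point and zero at every other even point. Thus $G_+=4^{hp}$.

Suppose that $z$ has $h+1$ negative coordinates, so that $\chi(z)=-1$. Then $L(z)$ is the coefficient of $\theta^h$ in

$$(1-\theta)^{-1}\prod_j(1+\theta z_j)=(1-\theta^2)^h.$$

Hence $|L(z)|=\binom h{h/2}\ge2^h/(h+1)$. There are $\binom{2h+1}{h+1}\ge4^h/(h+1)$ such points, and the bound follows. ∎

*Proof of Theorem 1.3.* (b) By Lemma 3.3, for small $\varepsilon$ there is an even $k\gtrsim_p\varepsilon^{-2/(1+p)}$ with $k\ge4$ and $\eta_{p,k}>\varepsilon$. Corollary 3.2 and (3.2) give $C\ge k/2$.

For $p=1$, the condition $1-1/D<1/(k-1)$ is equivalent to $\varepsilon<1/(k-2)$. It holds for $k=2\lceil1/(2\varepsilon)\rceil$, which is at least $4$.

(c) Choose an even $h\lesssim_p\log(2D)$ for which Lemma 3.4 gives $G_-/G_+>2D$. The contrast then exceeds $1-1/D$. Corollary 3.2 and (3.2) give $C\ge(2h+1)/(2h)$.

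(a) Suppose that $p<1$. We use tensor powers to reduce the distortion. Let $k$ be a large even integer. Let $F_y$, with rows $a_1,\dots,a_m$, be the encoding from Lemma 3.1 for the loss $|\cdot|^p$ and $L=z_1+\dots+z_k$. Set

$$t=\big\lceil2\ln(2D+2)/\eta_{p,k}\big\rceil\lesssim_{p,D}k^{(1+p)/2}.$$

Form the GLM $F_y^{\otimes}$ with loss $f$, all $m^t$ rows $\lambda\,a_{i_1}\otimes\dots\otimes a_{i_t}$, and test points $\varphi(x)^{\otimes t}$. This is a tame family in dimension $O(v^t)$.

Let $\kappa=\lim_{|z|\to\infty}f(z)/|z|^p$. The numbers $\langle a_i,\varphi(x)\rangle$ are integers. So, for a large enough constant $\lambda$,

$$\tfrac23\,\kappa\lambda^pF_y(\varphi(x))^t\le F_y^\otimes(\varphi(x)^{\otimes t})\le\tfrac43\,\kappa\lambda^pF_y(\varphi(x))^t .$$

Lemma 2.4 gives $F_y^\otimes$ a fingerprint of distortion $D+1$ and length $O(v^{tC}\log v)$. By the last display, it is also a fingerprint for $F_y$, with distortion $D'=(2D+2)^{1/t}$. Our choice of $t$ gives $1-1/D'\le\eta_{p,k}/2$.

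Since $p<1$, we can fix $k$ so large that $c=tC+1<k/2$. With $N=\lceil v^c\rceil$ and $\tau=1/4$, Theorem 2.3 gives a $\frac34$-refuter. This contradicts (H3). ∎

### 3.3 Other sums

*Proof of Theorem 1.4.* In (a)–(c) we give an encoding of $k$-XOR with $n=O(v)$ and constant contrast $\eta$. The proof of Corollary 3.2 then shows that $C\ge k/2$ whenever $1-1/D<\eta$.

(a) Use vertices $(j,\pm1)$, and let $x$ define the cut $\{(j,\sigma):\sigma x_j=1\}$. For each $i$ and each $u\in\{\pm1\}^{S_i}$ of parity $y_i$, include the hyperedge $\{(j,u_j):j\in S_i\}$. It is uncut exactly when $u\circ x_{S_i}$ is constant. Since $k$ is even, a satisfied equation contributes $2^{k-1}-2$ and a violated one contributes $2^{k-1}$. Thus $\eta=1/(2^{k-1}-1)$.

(b) Write each equation as an affine form over $\mathbb F_2$, and homogenize with one more variable. These forms generate a code. The weight of the codeword associated with $x$ is the number of violated equations, $\frac12\sum_i(1-y_i\psi_i(x))$. So $\eta=1$ for every $k$.

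(c) Apply Lemma 3.1 with $k\ge3$ odd, $f(z)=\mathbf 1[z>0]$ and $L=z_1+\dots+z_k$. The contrast is

$$\eta=2^{1-k}\binom{k-1}{(k-1)/2}.$$

This is at most $1/2$ and has order $k^{-1/2}$. Every test halfspace contains at least a quarter of the points. After rescaling, an $\varepsilon$-approximation therefore has distortion $(1+4\varepsilon)/(1-4\varepsilon)$ at the test points. This gives $1-1/D\le8\varepsilon$, so we may take $k\gtrsim\varepsilon^{-2}$.

(d) Suppose that the size is $O((n/\varepsilon)^C)$. Choose $c>3C$, and take $k,\gamma$ from (H2), increasing $k$ to make it even. Let $n=v+k$. For each $i$, include all sign vectors $u$ supported on $S_i$ with parity $y_i$.

With centers $\pm x$, the cost of $u$ is $n+k-2|\langle u,x\rangle|$. By Lemma 3.3, this is an encoding with contrast $\Omega_k(1/n)$, after reversing the parity convention if necessary. Take $\varepsilon=\xi=n^{-2}$. The fingerprint has length $O(v^{3C}\log v)=o(N)$, and $(1-1/D)/\eta\to0$. Theorem 2.3 gives a $\gamma$-refuter. ∎

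## 4 An equivalence for $\ell_1$

We now prove Theorem 1.1. The implication (a)⇒(b) is immediate.

### 4.1 Refuting modular systems

*Proof of (b)⇒(c).* Represent $b_i$ and $x$ by vectors in $\{0,\dots,q-1\}^v$. Then $W_i=\langle b_i,x\rangle$ lies in $\{0,\dots,R\}$, where $R=v^3$.

Consider one of the four functions $\pm\cos(2\pi W/q)$ and $\pm\sin(2\pi W/q)$. On $\{0,\dots,R\}$, approximate it within $v^{-2}$ by a function $g$ with values in $v^{-2}\mathbb Z\cap[-1,1]$. Extend $g$ by zero to $\mathbb Z$.

It suffices to find a $1/(4v)$-refuter for each of the four systems $(g(W_i))_{i\le N}$. If all four accept, the real and imaginary parts of $\frac1N\sum_iy_i\psi_i(x)$ are at most $1/(2v)$ in absolute value.

Put $\lambda_j=\frac12(g(j-1)-2g(j)+g(j+1))$, so that $|\lambda_j|\le2$. Summation by parts gives

$$g(W)=\sum_{j=-1}^{R+1}\lambda_j|W-j|\qquad(W\in\mathbb Z).$$

Use the rows $(2-y_i\lambda_j)\,(b_i,-j)$, for $i\le N$ and $-1\le j\le R+1$, and the test points $(x,1)$. With the $\ell_1$ loss,

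$$F_y(x,1)=2\sum_{i,j}|W_i-j|-\sum_iy_i\,g(W_i).$$

This is an encoding with contrast $1/(2(R+3)^2)$, which exceeds $v^{-7}$ for large $v$.

Take $\varepsilon=\xi=v^{-9}$. If the algorithm in (b) is for the Huber loss, first multiply the rows by $2v^2/\varepsilon$. Every inner product at a test point is then zero or at least $1/\varepsilon$ in absolute value. On such numbers, the Huber loss lies between $(1-\varepsilon)|z|$ and $|z|$.

In either case, Lemma 2.4 gives $F_y$ a fingerprint of distortion $D=(1+2\varepsilon)/(1-\varepsilon)$, so $1-1/D\le3\varepsilon$. Its length is $O(N^{1-\delta}v^{C'})$, where $C'$ does not depend on $c$. For a large enough integer $c$, this is $o(N/v^2)$. Theorem 2.3 with $\tau=1/(8v)$ gives a refuter with threshold

$$3v^{-2}+\frac1{8v}\le\frac1{4v}.\qquad∎$$

### 4.2 Certified halving

*Proof of (c)⇒(a).* Let $c$ be an exponent for which modular systems have a refuter. We may assume that the matrix $A$ with rows $a_i$ has rank $n$ and no zero row.

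**Changing the basis.** Choose $n$ points of the polytope $\{x:\|Ax\|_1\le1\}$ with largest absolute determinant. By multilinearity they may be taken to be vertices, so they have polynomial bit length. In this basis,

$$\|x\|_\infty\le F(x),\qquad Z:=\sum_i\|a_i\|_\infty\le n.\tag{4.1}$$

The first bound is Cramer's rule. The second holds because each column has $\ell_1$ norm at most $1$. The algorithm guesses a basis and verifies (4.1) by linear programming.

**Discretizing.** Set $K=\lceil12n^2/\varepsilon\rceil$ and $q=2nK^2+1$. Put

$$u_i=a_i/\|a_i\|_\infty,\qquad \pi_i=\|a_i\|_\infty/Z,$$

so that $F(x)=Z\sum_i\pi_i|\langle u_i,x\rangle|$. Let $b_i$ be $Ku_i$ rounded to the nearest integer vector. If $\|x\|_\infty=1$ and $x'$ is $Kx$ rounded in the same way, then

$$\big|\langle u_i,x\rangle-\langle b_i,x'\rangle/K^2\big|\le n/K.\tag{4.2}$$

Merge indices with equal $b_i$, moving their mass to one representative. This leaves $m'\le\min\{m,(2K+1)^n\}$ indices. Let $J=\lceil\log_2(m'q)\rceil$. Let $v$ be the larger of $Jq^2$ and a sufficiently large constant, and set $N=v^c$.

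Form a list of $2^JN$ indices in which each frequency is within $1/(2^JN)$ of the corresponding mass. For every $x'$, the average of $|\langle b_i,x'\rangle|$ over this list is within $1$ of $\sum_i\pi_i|\langle b_i,x'\rangle|$.

**Halving.** Divide the list into blocks of $N$ pairs. In a block, the first members of the pairs define a modular system, after padding the $b_i$ with zeros to length $v$. The second members define another. The refuter accepts more than half of all $y$ for each system, so some $y$ is accepted for both. Guess this $y$ and the two accepting runs. From pair $j$, keep the first member if $y_j=1$ and the second otherwise.

Regard $|z|$ on $\{-nK^2,\dots,nK^2\}$ as a function on $\mathbb Z_q$. It is a combination of $q$ characters with coefficients of modulus at most $q$. The refuter's guarantee covers each character, because multiplying $x'$ by an integer gives another point of $\mathbb Z_q^v$. So one halving changes the average of $|\langle b_i,x'\rangle|$ by at most $q^2/v$. After $J$ halvings the list has length $N$, and the total change is at most $1$.

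**The output.** Give row $i$ weight $Z/(N\|a_i\|_\infty)$ for each of its occurrences in the final list, and let $\tilde F$ be the weighted sum. For $\|x\|_\infty=1$, (4.1) and (4.2) give

$$|\tilde F(x)-F(x)|\le Z\Big(\frac{2n}K+\frac2{K^2}\Big)\le\frac{4n^2}K\le\frac\varepsilon3F(x).$$

By homogeneity, the relative bound holds for all $x$. Dividing the weights by $1-\varepsilon/3$ gives distortion at most $1+\varepsilon$. The size is at most $N=(n/\varepsilon)^{O(1)}$, and the running time is polynomial because $2^J\le2mq$. ∎
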